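# Interior Point Sensitivities for State-Constrained Poisson Control with Arbitrary Active Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear-quadratic distributed control of the Poisson equation in two and three dimensions. The state is subject to a smooth pointwise lower bound that is inactive at the boundary. The desired state is bounded and is a $C^1$ function of finitely many parameters. We prove that the parametric sensitivities of the interior point approximations converge to those of the optimal control, strongly in $L_2$ with respect to space and locally in $L_q$, $q<\infty$, with respect to the parameter. Nothing is assumed about the active set, the multiplier, or strict complementarity. For almost every parameter, the limit solves an explicit linear problem with a curvature term. Under an additional sign condition on the data, the optimal control is directionally differentiable at every parameter, and the interior point sensitivities converge wherever the two-sided derivative exists.

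**AMS MSC 2020:** 90C51, 90C31, 49K40, 35J86

**Keywords:** interior point methods, parametric sensitivity, state constraints, capacity

## 1 Introduction

The subject of this paper is the optimal control problem

$$\min_{u\in L_2}\ J(u;p)=\frac12\|Su-y_d(p)\|_{L_2}^2+\frac\alpha2\|u\|_{L_2}^2\quad\text{s.t. } g:=Su-\psi\ge0\ \text{ in }\overline\Omega, \tag{1}$$

where $p$ is a parameter. The state $y=Su$ solves $-\Delta y=u$ with zero boundary values on a domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. Since the constraint acts on the state, its Lagrange multiplier $\eta$ is a measure. It typically has a part concentrated on a hypersurface, and this hypersurface moves with $p$.

Interior point methods replace complementarity by the equation $g^k\eta=\mu$ with $\mu>0$. The choice $k=1$ gives the logarithmic barrier, and $k>1$ gives the rational barriers. The resulting controls $u(p,\mu)$ converge to the solution $u(p,0)$ of (1) as $\mu\searrow0$, see Schiela [18]. Their derivatives $u_p(p,\mu)$ are obtained from one additional solve with the Newton operator.

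Much less is known about the derivative $u_p(p,0)$ of the exact solution. The classical differentiability theory of Mignot [16] and Haraux [13] rests on polyhedricity, which is not available for pointwise constraints in $H^2$. Rao and Sokołowski [17] treat such constraints under additional hypotheses on the contact set. In general, directional differentiability is equivalent to second-order epi-differentiability of the constraint [7], but that property has to be verified for each problem.

It is natural to ask whether $u_p(p,\mu)$ converges to $u_p(p,0)$. For nondegenerate finite-dimensional programs this goes back to Fiacco [8]. Griesse and Weiser [11] proved it, with rates, for control constraints under a quantitative strict complementarity assumption. Their argument needs multipliers in $L_\infty$, and for this reason they regularize the obstacle problem in their last example. Alphonse and Wachsmuth [2] identified weak limits of penalty sensitivities for the second-order obstacle problem as generalized derivatives, using the lattice structure of $H^1_0$. Neither approach applies to (1).

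We answer the question for (1). Under the standing assumptions on the data in Section 2, and with no assumption on the solution, Theorem 4.4 states that

$$\int_{P_0}\|u_p(p,\mu)-u_p(p,0)\|_{L_2}^q\,dp\to0\qquad(\mu\searrow0)$$

for all $k\ge1$, all $q<\infty$ and all compact parameter sets $P_0$. Theorem 3.5 identifies the limit for almost every $p$. The sensitivity problem contains the term

$$Q(v)=\int\frac{|\nabla v|^2}{\Delta g}\,d\eta, \tag{2}$$

which corresponds to the envelope term of semi-infinite programming [4, 14]. The barrier generates this term automatically. If in addition $y_d-\psi-\alpha\Delta^2\psi$ is bounded above by a negative constant, we obtain directional differentiability and a convergence criterion at every individual parameter (Theorems 3.7 and 4.5).

The proof uses the functions $\xi\cdot\nabla g$, which describe displacements of the active set. On them the exact and the relaxed problem have the same second variation in the limit. However, they only approximate functions whose gradient vanishes at the *flat* contact points, where $D^2g=0$. The main step is to show that the exact sensitivity has this property for almost every parameter. If it fails, then $g$ vanishes to fourth order at some point. An argument of Sard type, valid for $d\le3$, shows that the corresponding parameters form a null set.

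Section 2 fixes the setting. Section 3 treats the sensitivities of the exact solution, and Section 4 contains the convergence theorems. An explicit example follows in Section 5. Two technical lemmas are proved in the appendices.

The letter $c$ stands for positive constants that may change from line to line and never depend on $\mu$. We write $(\phi)_B$ for the mean of $\phi$ over $B$ and $(\cdot,\cdot)$ for the $L_2$ product. Finally, $\rho_r$ is a standard radial mollifier supported in $B_r(0)$.

## 2 Problem Setting

The following assumptions hold throughout.

- The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, and it is convex or of class $C^{1,1}$.
- We have $\alpha>0$, $\psi\in C^4(\overline\Omega)$, and $\psi<0$ on $\partial\Omega$.
- The set $P\subset\mathbb R^n$ is open, $y_d\in C^1(P;L_2)$, and $y_d(p)\in L_\infty$ for each $p\in P$.

Then $S$ is an isomorphism from $L_2$ onto $Y=H^2\cap H_0^1\subset C^{0,1/2}(\overline\Omega)$. We equip $Y$ with the inner product

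$$a(y,v)=\alpha(\Delta y,\Delta v)+(y,v)$$

and its norm $\|\cdot\|_a$. Convergence of states in $Y$ is equivalent to convergence of controls in $L_2$. A large multiple $\hat y$ of a suitable cutoff function is a Slater point, that is, $\hat y-\psi\ge\tau>0$ on $\overline\Omega$.

**Lemma 2.1.** *For each $p$ there are a unique optimal state $y=y(p,0)$ and a unique finite measure $\eta\ge0$ such that*

$$a(y,v)=(y_d(p),v)+\int v\,d\eta\quad\forall v\in Y,\qquad g\ge0,\qquad\operatorname{supp}\eta\subset\{g=0\}. \tag{3}$$

*These conditions are sufficient for optimality, and $p\mapsto y(p,0)\in Y$ is locally Lipschitz. Moreover, $\eta\in H^{-1}$, and for each $\omega\Subset\Omega$*

$$\|g\|_{H^3(\omega)}\le c,\qquad D^2g\le c\,\mathrm{Id}\ \text{ a.e. in }\omega, \tag{4}$$

*locally uniformly in $p$. In particular, $\nabla g$ is continuous on $P\times\Omega$.*

*Proof.* The state is a projection onto a closed convex subset of $Y$, and the Slater point yields the multiplier. The regularity is known [6, 9, 10]. Lemma 4.1, which uses only (3), contains a proof of (4) with the stated uniformity. Then (5) below gives $\eta\in H^{-1}$, and the compact embedding $H^3_{\rm loc}\subset C^1$ gives the last assertion. $\square$

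With $m=\Delta g$, equation (3) gives

$$\alpha\Delta m=\eta+f,\qquad f:=y_d(p)-y-\alpha\Delta^2\psi\in L_\infty. \tag{5}$$

Capacity always means $H^1$ capacity, and "q.e." means outside a set of capacity zero. We use the following standard facts [1, 12].

**(C1)** Every $\phi\in H^1_{\rm loc}$ has a quasi-continuous representative, which we always choose. Quasi every point is a Lebesgue point of it. Inequalities between such functions that hold a.e. on an open set hold q.e. there. A sequence converging in $H^1$ has a subsequence converging q.e. The measure $\eta$ does not charge sets of capacity zero, and $\langle\eta,\phi\rangle=\int\phi\,d\eta$ for $\phi\in H^1_0$.

**(C2)** If $\sigma$ is a finite measure, then $\int_0^1\sigma(B_r(x))r^{1-d}\,dr<\infty$ for q.e. $x$. At such points, $r^{2-d}\sigma(B_r(x))\to0$ as $r\to0$.

**(C3)** Sets of finite $(d-2)$-dimensional Hausdorff measure have capacity zero.

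**(C4)** If $\phi\in H^1(\mathbb R^d)$ vanishes q.e. on a closed set $F$, then $\phi\in H_0^1(\mathbb R^d\setminus F)$.

We also use the Sobolev–Poincaré inequality for $v\in H^2(B)$, $B=B_r(x)$, with exponent $7/4>d/2$:

$$\sup_{x'\in B}\big|v(x')-v(x)-(\nabla v)_B\cdot(x'-x)\big|\le c\,r^2\big((|D^2v|^{7/4})_B\big)^{4/7}. \tag{6}$$

The active, strongly active and flat sets are

$$A=\{g=0\},\qquad A_+=\operatorname{supp}\eta,\qquad Z=\{x\in A:m(x)=0\}.$$

The first two are compact subsets of $\Omega$, and $\nabla g=0$ on $A$. The set $Z$ is defined up to capacity zero.

**Lemma 2.2.**

(a) *Quasi everywhere on $A$, the matrix $D^2g$ is positive semidefinite and has rank at most one. In particular, $m\ge0$ q.e. on $A$ and $D^2g=0$ q.e. on $Z$.*

(b) *If $v\in Y$ vanishes on a set $F\subset A$, then $D^2g\,\nabla v=m\nabla v$ q.e. on $F$.*

(c) *We have $\alpha\Delta|m|\ge-|f|$ in distributions, and $D^2g$ is locally bounded.*

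*Proof.* By (6), (C1), and (C2) with $\sigma=|D^2v|^2dx$, every $v\in H^2_{\rm loc}$ is classically differentiable at q.e. point $x$, with derivative $\nabla v(x)$.

Let $v_1,v_2\in H^2_{\rm loc}$ vanish on $F$. We claim that their gradients are linearly dependent q.e. on $F$. Suppose both are differentiable at $x\in F$ with independent gradients. If $d=2$, then $x$ is isolated in $F$, and there are only countably many such points. If $d=3$, complete the two gradients to a basis by a coordinate vector $e_i$. Then, for some integer $j$,

$$|x'-x|\le j|x_i'-x_i|\qquad\text{for all }x'\in F\cap B_{1/j}(x).$$

The points with given $i$ and $j$ lie locally on a Lipschitz curve. In both cases (C3) proves the claim.

Applied to the components of $\nabla g$, the claim gives the rank bound. Semidefiniteness follows because $g$ attains its minimum on $A$. Applied to $v$ and $\partial_ig$, the claim shows that $\nabla v$ lies in the range of $D^2g$ q.e. on $F\setminus Z$. This proves (b), which is trivial on $Z$.

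For (c), test (5) with $\zeta m/\sqrt{m^2+\epsilon}$, where $0\le\zeta\in C_c^\infty(\Omega)$. The term with $\eta$ is nonnegative by (a), so

$$\alpha\int\sqrt{m^2+\epsilon}\,\Delta\zeta\ge-\int|f|\zeta.$$

Letting $\epsilon\to0$ proves the inequality. Hence $m$ is locally bounded, and by (4) so is $D^2g$. $\square$

## 3 Parametric Sensitivity Analysis

We fix a unit vector $\delta p\in\mathbb R^n$. The subscript $p$ denotes the derivative in this direction, and $h=h(p)=y_d'(p)\delta p$. By Rademacher's theorem, $y_p(p,0)\in Y$ exists for almost every $p$.

Define $Q:Y\to[0,\infty]$ by (2), with $0/0=0$ and $s/0=\infty$ for $s>0$. We call $v\in Y$ *clamped* if $\nabla v=0$ q.e. on $Z$, and we set

$$\begin{aligned}
D&=\{v\in Y: v=0\text{ on }A_+,\ Q(v)<\infty\},\\
C&=\{v\in D:v\ge0\text{ on }A\},\\
L&=\{v\in D:v=0\text{ on }A,\ v\text{ clamped}\},\\
I(v)&=a(v,v)+Q(v)-2(h,v).
\end{aligned}$$

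By (C1) and Fatou's lemma, $D$ is a Hilbert space with squared norm $\|v\|_a^2+Q(v)$. The cone $C$ and the subspace $L$ are closed in $D$.

Let $\xi\in C_c^\infty(\Omega)^d$, and let $z\in Y$ vanish near $A_+$. The gradient of $\xi\cdot\nabla g+z$ equals $D^2g\,\xi$ q.e. on $A_+$, so Lemma 2.2(a) gives

$$Q(\xi\cdot\nabla g+z)=\int D^2g(\xi,\xi)\,d\eta. \tag{7}$$

Furthermore, every $v\in Y$ satisfies

$$Q(v)\le\sup_{\xi\in C_c^\infty(\Omega)^d}\int\big(2\xi\cdot\nabla v-D^2g(\xi,\xi)\big)\,d\eta. \tag{8}$$

Indeed, by dominated convergence the supremum is unchanged if we admit all bounded Borel fields $\xi$. Now use $D^2g(\xi,\xi)\le m|\xi|^2$, choose $\xi=\nabla v/(m+\epsilon+\epsilon|\nabla v|)$, and let $\epsilon\searrow0$.

For closed sets $A_+\subset F\subset F'\subset A$, define the convex cone

$$\mathcal R(F,F')=\{\xi\cdot\nabla g+z:\ \xi\in C_c^\infty(\Omega)^d,\ z\in Y,\ z=0\text{ near }F,\ z\ge0\text{ on }F'\}\subset D.$$

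The next lemma takes the place of polyhedricity. It is proved in Appendix A.

**Lemma 3.1.** *Every clamped $v\in D$ with $v=0$ on $F$ and $v\ge0$ on $F'$ belongs to the closure of $\mathcal R(F,F')$ in $D$. In particular, $\mathcal R(A,A)$ is a dense subspace of $L$.*

We study difference quotients through their energies, as in [7]. For $t>0$ put

$$w_t=\frac{y(p+t\delta p,0)-y(p,0)}t,\qquad h_t=\frac{y_d(p+t\delta p)-y_d(p)}t.$$

Expanding the objective and using (3) shows that $w_t$ minimizes

$$I_t(v)=a(v,v)+\frac2t\int v\,d\eta-2(h_t,v)\quad\text{subject to }g+tv\ge0.$$

**Lemma 3.2.**

(a) *If $w_t\rightharpoonup w$ in $Y$ along a sequence $t\searrow0$, then $w\in C$ and $Q(w)\le\liminf\frac2t\int w_t\,d\eta$.*

(b) *For every clamped $v\in C$ we have $\limsup_{t\searrow0}I_t(w_t)\le I(v)$.*

*Proof.* For $\xi\in C_c^\infty(\Omega)^d$ and small $t$, the map $X_t=\mathrm{id}+t\xi$ is a diffeomorphism of $\Omega$. Taylor's formula with integral remainder and $g\in H^3_{\rm loc}$ give

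$$\frac{g\circ X_t-g}t\to\xi\cdot\nabla g\ \text{ in }Y,\qquad r_t:=\frac{g\circ X_t-g-t\,\xi\cdot\nabla g}{t^2}\to\frac12D^2g(\xi,\xi)\ \text{ in }H_0^1.$$

(a) We have $w_t\ge0$ on $A$, and $I_t(w_t)\le I_t(0)=0$ gives $\int w_t\,d\eta\le ct$. Thus $w\ge0$ on $A$ and $w=0$ on $A_+$. The functions $q_t=(w_t\circ X_t-w_t)/t$ are bounded in $H_0^1$ and converge in $L_2$ to $\xi\cdot\nabla w$. On $A$, feasibility gives

$$0\le t^{-2}(g+tw_t)\circ X_t=r_t+q_t+w_t/t.$$

Integration with respect to $\eta\in H^{-1}$ yields

$$\liminf\frac2t\int w_t\,d\eta\ge\int\big(-2\xi\cdot\nabla w-D^2g(\xi,\xi)\big)\,d\eta.$$

The assertion follows from (8).

(b) By Lemma 3.1 we may assume $v=\xi\cdot\nabla g+z\in\mathcal R(A_+,A)$. Choose $0\le\chi\in C_c^\infty(\Omega\setminus A_+)$ with $\chi=1$ on $A\cap\operatorname{supp}z$. Replacing $z$ by $z+\epsilon\chi$, we may also assume $z\ge0$ near $A$. Put $v_t=(g\circ X_t-g)/t+z$. Then $g+tv_t=g\circ X_t+tz\ge0$ for small $t$, and $v_t\to v$ in $Y$. By (7),

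$$\frac2t\int v_t\,d\eta=2\int r_t\,d\eta\to Q(v).$$

Hence $I_t(w_t)\le I_t(v_t)\to I(v)$. $\square$

To match the two bounds, we must understand how an element of $D$ can fail to be clamped. Let $\Omega_-$ be the union of all open balls in $\Omega$ on which $y_d(p)-\psi-\alpha\Delta^2\psi$ has a negative essential supremum.

**Lemma 3.3.** *Let $v\in D$. For q.e. $x_0\in Z$ with $\nabla v(x_0)\ne0$,*

$$|\nabla g(x)|=O(|x-x_0|^3)\ \text{ as }x\to x_0,\qquad\text{and}\qquad x_0\notin\Omega_-.$$

*Proof.* Put $\phi=|\nabla v|$ and $\sigma=|D^2v|^2dx+(\phi^2/m)\,\eta$, which is a finite measure. We may assume that $x_0$ is a Lebesgue point of $m$ and $\phi$ at which (C2) holds for $\sigma$. For small $r$ write $B_r=B_r(x_0)$ and

$$\Lambda(r)=\int_0^r\eta(B_s)s^{1-d}\,ds,\qquad M(r)=r^2+\|m\|_{L_\infty(B_r)}.$$

Constants in this proof may depend on $p$, $v$ and $x_0$.

**Step 1: $\Lambda$ controls $M$.** Let $\bar m$ and $\bar g$ denote means over spheres about $x_0$. Since $m+c|x|^2$ is subharmonic and $m(x_0)=0$, we have $\bar m(0+)=0$. Therefore (5) gives

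$$\alpha|\partial B_1|\,\bar m(r)=\Lambda(r)+\int_0^rs^{1-d}\int_{B_s}f\,dx\,ds,\qquad
\bar g(r)=\int_0^rs^{1-d}\int_0^st^{d-1}\bar m(t)\,dt\,ds. \tag{9}$$

In particular, $\Lambda$ is finite, and

$$(m)_{B_r}\ge-cr^2,\qquad(g)_{B_r}\le cr^2(\Lambda(r)+r^2). \tag{10}$$

Subharmonicity and $g\ge0$ imply, a.e. in $B_{2r}$,

$$m\le\rho_r*m+cr^2=(\Delta\rho_r)*g+cr^2\le cr^{-2}(g)_{B_{3r}}+cr^2\le c(\Lambda(3r)+r^2).$$

Since $|m|=2m^+-m$, the same bound holds for $(|m|)_{B_{2r}}$ by (10). Lemma 2.2(c) and the mean value inequality now give

$$M(r)\le c(\Lambda(3r)+r^2). \tag{11}$$

**Step 2: a trace inequality.** On $B_r$ the function $b=2M(r)-m$ takes values in $[M(r),3M(r)]$ and satisfies $-\alpha\Delta b=\eta+f$. Test this equation with $\zeta^2/b$, where $\zeta\in C_c^\infty(B_r)$. Since $\nabla b\cdot\nabla(\zeta^2/b)\le|\nabla\zeta|^2$ and $b\ge r^2$,

$$\int\frac{\zeta^2}b\,d\eta\le\alpha\int|\nabla\zeta|^2+cr^{-2}\int\zeta^2\le c\int|\nabla\zeta|^2.$$

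By density,

$$\int\zeta^2\,d\eta\le cM(r)\int|\nabla\zeta|^2\qquad\text{for all }\zeta\in H_0^1(B_r). \tag{12}$$

**Step 3: $M$ controls $\Lambda$, with a small factor.** Put $\phi_r=(\phi)_{B_{2r}}$. Apply (12) on $B_{2r}$ to $\phi-\phi_r$ times a cutoff function, and use Poincaré's inequality. Since also $\int_{B_r}\phi^2d\eta\le M(r)\sigma(B_r)$, we obtain

$$\phi_r^2\,\eta(B_r)\le2\int_{B_r}\phi^2\,d\eta+2\int_{B_r}(\phi-\phi_r)^2\,d\eta\le cM(2r)\sigma(B_{2r}).$$

Here $\phi_r\to\phi(x_0)>0$. Integrating and using (11) and (C2) gives

$$\Lambda(r)\le\epsilon(r)\big(\Lambda(6r)+r^2\big),\qquad\epsilon(r)=c\int_0^r\sigma(B_{2s})s^{1-d}\,ds\to0.$$

Thus $\lambda(r)=\Lambda(r)/r^2$ satisfies $\lambda(r)\le\epsilon(r)(36\lambda(6r)+1)$. Iterating this from a radius below which $36\epsilon\le1/2$ shows that $\lambda$ is bounded. The same inequality then gives $\Lambda(r)=o(r^2)$.

**Step 4: conclusion.** By (10) and (11), $M(r)\le cr^2$ and $(g)_{B_r}\le cr^4$. The interior gradient estimate for $\Delta g=m$ yields

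$$\sup_{B_{r/2}}|\nabla g|\le c\big(rM(r)+r^{-1}(g)_{B_r}\big)\le cr^3.$$

If $x_0\in\Omega_-$, then $f$ is bounded above by a negative constant near $x_0$, because $y\ge\psi$. By (9), $\bar m(r)<0$ and hence $\bar g(r)<0$ for small $r$. This contradicts $g\ge0$. $\square$

Next we show that $\nabla g$ can be differentiated with respect to $p$ at individual points. The proof uses Kinnunen's observation [15] that maximal operators preserve first-order Sobolev spaces.

**Lemma 3.4.** *For almost every $p$, with $w=y_p(p,0)$,*

$$\lim_{t\to0}\frac{\nabla g(p+t\delta p,x)-\nabla g(p,x)}t=\nabla w(x)\qquad\text{for q.e. }x\in\Omega.$$

*Proof.* For $W\in\mathcal H=L_2(\mathbb R^n;H^1(\mathbb R^d))$ put

$$\mathcal A_tW(p)=\frac1t\int_0^tW(p+s\delta p)\,ds,\qquad W^*(p)=\sup_{t\in\mathbb Q\setminus\{0\}}|\mathcal A_tW(p)|.$$

Consider a maximum over finitely many $t$. It is bounded by the maximal function of $|W|$ in direction $\delta p$, and its $x$-gradient is bounded by that of $|\nabla_xW|$. The one-dimensional maximal theorem and a monotone limit give $\|W^*\|_{\mathcal H}\le c\|W\|_{\mathcal H}$.

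Choose $H^1$-valued step functions $W_l$, constant on cubes in $\mathbb R^n$, with $\sum_l\|W-W_l\|_{\mathcal H}<\infty$. For almost every $p$,

$$E_l(p):=(W-W_l)^*(p)+|W(p)-W_l(p)|\to0\quad\text{in }H^1,$$

and for each $l$ we have $\mathcal A_tW_l(p)=W_l(p)$ when $t$ is small. For such $p$, (C1) gives

$$\limsup_{\mathbb Q\ni t\to0}|\mathcal A_tW(p)-W(p)|\le E_l(p)\quad\text{q.e., for all }l.$$

A subsequence of $E_l(p)$ tends to zero q.e., so the left-hand side vanishes q.e.

Apply this to $W(p)=\chi\,\partial_iy_p(p,0)$ with $\chi\in C_c^\infty(\Omega)$, extended by zero outside an open set $P_1\Subset P$. For almost every $p\in P_1$ and small $t$, $\mathcal A_tW(p)$ is the difference quotient of $\chi\,\partial_ig$. It is continuous in $t\neq0$ and $x$, so the restriction to rational $t$ can be dropped. Countably many choices of $\chi$ and $P_1$ finish the proof. $\square$

**Theorem 3.5.** *For almost every $p\in P$, the sensitivity $y_p(p,0)$ is the unique solution of*

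$$\min_{v\in L}\ \alpha\|\Delta v\|_{L_2}^2+\|v\|_{L_2}^2+\int\frac{|\nabla v|^2}{\Delta g}\,d\eta-2(h,v). \tag{13}$$

*Proof.* Let $p$ be a point of differentiability at which Lemma 3.4 holds, and put $w=y_p(p,0)$. Lemma 3.2(a) for the directions $\pm\delta p$ shows that $w\in D$ and $w=0$ on $A$. The two parts of that lemma together give $I(w)\le I(v)$ for all $v\in L$. It remains to show that $w$ is clamped for almost every $p$ in a given compact set $P_0\subset P$.

For large integers $j$, let $\mathcal B_j$ be the set of all $(p,x)\in P_0\times\Omega$ with $\operatorname{dist}(x,\partial\Omega)\ge2/j$ and

$$\begin{aligned}
|\nabla g(p,x')|&\le j|x'-x|^3&&\text{for all }|x'-x|\le1/j,\\
|\nabla g(p+t\delta p,x)|&\ge|t|/j&&\text{for all }|t|\le1/j.
\end{aligned}$$

By Lemma 2.1, $\mathcal B_j$ is compact, and so is its projection $N_j\subset P_0$.

If $w$ is not clamped, then $Z\cap\{\nabla w\ne0\}$ has positive capacity. It therefore contains a point $x$ at which the conclusions of both Lemma 3.3 and Lemma 3.4 hold. Since $\nabla g(p,x)=0$, we get $(p,x)\in\mathcal B_j$ for large $j$. So it suffices to prove that each $N_j$ is a null set.

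Fix a line $p^*+t\delta p$. Split the set of $(t,x)$ with $(p^*+t\delta p,x)\in\mathcal B_j$ into finitely many pieces of diameter at most $1/j$. Two elements $(t,x)$ and $(t',x')$ of one piece satisfy

$$|t-t'|\le j\,|\nabla g(p^*+t'\delta p,x)|\le j^2|x-x'|^3.$$

On each piece, $t$ is thus a function of $x$ with Hölder exponent $3$. Since $d\le3$, its range is a null set by Lemma B.1. Fubini's theorem gives $|N_j|=0$. $\square$

For statements at a prescribed parameter we use one further hypothesis.

**Assumption 3.6.** At the parameter $p$, the set $Z\setminus\Omega_-$ has capacity zero.

This holds for any active set if $\operatorname{ess\,sup}_\Omega(y_d(p)-\psi-\alpha\Delta^2\psi)<0$. For constant $\psi$, that inequality says that the desired state lies strictly below the bound. The assumption also holds for any data if $\Delta g>0$ q.e. on $A$. It does not involve strict complementarity. By Lemma 3.3, it implies that every element of $D$ is clamped.

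**Theorem 3.7.** *If Assumption 3.6 holds at $p$, then $y(\cdot,0)$ is directionally differentiable at $p$ in the norm of $Y$. The derivative in direction $\delta p$ is the minimizer of $I$ over $C$.*

*Proof.* The quotients $w_t$ are bounded. If $w_t\rightharpoonup w$ along a sequence, Lemma 3.2 gives $w\in C$ and

$$I(w)\le\liminf I_t(w_t)\le\limsup I_t(w_t)\le\inf_CI.$$

So $w$ is the unique minimizer, and $I_t(w_t)\to I(w)$. The first two terms of $I_t(w_t)$ satisfy their lower bounds separately. Hence $\|w_t\|_a\to\|w\|_a$, and the convergence is strong. $\square$

## 4 Convergence of Solutions and Parametric Sensitivities

Fix $k\ge1$. For $0<\mu\le1$, the relaxed optimality system for $y=y(p,\mu)$ and $g=y-\psi$ reads

$$a(y,v)=(y_d(p)+\eta,v)\quad\forall v\in Y,\qquad g^k\eta=\mu,\qquad g>0\text{ on }\overline\Omega. \tag{14}$$

The control is $u(p,\mu)=-\Delta y(p,\mu)$. Differentiating $g^k\eta=\mu$ in space gives

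$$\nabla\eta=-V\nabla g,\qquad V:=k\eta/g. \tag{15}$$

Let $E$ be the fundamental solution of $\Delta^2$, namely $|x|^2\ln|x|/(8\pi)$ for $d=2$ and $-|x|/(8\pi)$ for $d=3$. For a unit vector $e$ and $\vartheta=(e\cdot x)^2/|x|^2$, one computes

$$\begin{array}{lll}
d=2:&-8\pi\,\partial_{ee}E=-2\ln|x|-1-2\vartheta,\quad&8\pi(\partial_{ee}E-\tfrac12\Delta E)=2\vartheta-1,\\[2pt]
d=3:&-8\pi\,\partial_{ee}E=(1-\vartheta)/|x|,&8\pi(\partial_{ee}E-\tfrac12\Delta E)=\vartheta/|x|.
\end{array} \tag{16}$$

These kernels are bounded below on bounded sets. This fact underlies the classical regularity theory of the plate obstacle problem [5, 10].

**Lemma 4.1.** *System (14) has a unique solution. Locally uniformly in $p$ and uniformly in $\mu$, it satisfies $\|\eta\|_{L_1}\le c$ and (4), the function $R=\alpha g-E*\eta$ is bounded in $H^4_{\rm loc}$, and*

$$\|y(p,\mu)-y(p,0)\|_a^2\le\int g\eta\,dx\le c\mu^{1/k}. \tag{17}$$

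*Consequently, (4) also holds for $\mu=0$.*

*Proof.* **Step 1: a truncated problem.** First take $\eta=\mu\max(g,\epsilon)^{-k}$ and drop the requirement $g>0$. The resulting equation belongs to a strictly convex coercive functional, so it has a unique solution. Test it with $y-\hat y$. Since

$$\eta g\le\tfrac\tau2\,\eta+\mu(\tau/2)^{1-k},$$

we obtain $\|y\|_a+\|\eta\|_{L_1}\le c$, independently of $\epsilon$. By Hölder continuity, $g\ge1/c$ outside a fixed compact set $\Omega_0\subset\Omega$.

We have $\Delta^2R=f$, with $f$ defined as in (5), and both $R$ and $f$ are bounded in $L_2$. So $R$ is bounded in $H^4_{\rm loc}\subset C^2$. By (16), $\alpha D^2g=D^2E*\eta+D^2R\le c\,\mathrm{Id}$ locally.

**Step 2: strict feasibility.** Suppose $\min g=g(x_0)\le\epsilon$ with $\epsilon$ small. Then $x_0\in\Omega_0$, and $g\le\epsilon+c|x-x_0|^2$ on a ball $B_{r_0}(x_0)$ of fixed small radius. Near the origin, $-\Delta E\ge|x|^{2-d}/c$. Hence $\Delta g(x_0)\ge0$ implies

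$$\mu\int_0^{r_0}\frac{r\,dr}{(\epsilon+cr^2)^k}\le c.$$

Since $k\ge1$, this is false for fixed $\mu$ and small $\epsilon$. Then $g>\epsilon$, and (14) holds. Uniqueness follows from monotonicity.

**Step 3: the $H^3$ bound.** Let $\zeta\in C_c^\infty(\Omega)$ equal one near $\Omega_0\cup\overline\omega$. Testing $\alpha\Delta m=\eta+f$ with $\zeta^2m$ gives

$$\alpha\int\zeta^2|\nabla m|^2=\frac\alpha2\int m^2\Delta(\zeta^2)-\int\zeta^2mf-\langle\eta,\zeta^2m\rangle. \tag{18}$$

By (15), and because $\eta\le c$ on the support of $\nabla\zeta$,

$$\langle\eta,\zeta^2m\rangle=\int\zeta^2V|\nabla g|^2-\int\eta\,\nabla(\zeta^2)\cdot\nabla g\ge-c. \tag{19}$$

Thus $m$ is bounded in $H^1_{\rm loc}$, and $g$ is bounded in $H^3_{\rm loc}$.

**Step 4: the error bound.** Subtract (3) from (14), and mark the exact solution by the index $0$. This gives

$$\|y-y_0\|_a^2=\langle\eta-\eta_0,g-g_0\rangle\le\int g\eta=\mu^{1/k}\int\eta^{1-1/k}\le c\mu^{1/k}.\qquad\square$$

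From now on, the index $j$ refers to the solutions of (14) for a sequence $(p_j,\mu_j)\to(p,0)$ with $\mu_j>0$. Quantities without index belong to $(p,0)$. We will need to pass to the limit in $\eta_jD^2g_j$, where so far both factors converge only weakly. The rank condition of Lemma 2.2 excludes a defect in this product.

**Theorem 4.2.** *We have $g_j\to g$ in $H^3_{\rm loc}$ and $\eta_j\to\eta$ in $H^{-1}$.*

*Proof.* By Lemmas 2.1 and 4.1, $g_j\to g$ in $H^2$, in $C^1_{\rm loc}$, and weakly in $H^3_{\rm loc}$. Moreover, $\eta_j\to0$ uniformly outside each neighborhood of $A$, $\eta_j\to\eta$ weakly as measures on $\overline\Omega$, and $R_j\to R=\alpha g-E*\eta$ in $C^2_{\rm loc}$.

By (4) and (19), the matrices $\eta_jD^2g_j$ are locally bounded in $L_1$. Along a subsequence they converge weakly to a matrix-valued measure $T$. For $0\le\varphi\in C_c^\infty(\Omega)$, (15) gives

$$\int\varphi\,\eta_j\,\partial_{ee}g_j=\int\varphi V_j(\partial_eg_j)^2-\int\eta_j\,\partial_e\varphi\,\partial_eg_j.$$

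The last term tends to zero because $\nabla g=0$ on $A_+$. Hence $T\ge0$.

On the other hand,

$$\alpha\int\varphi\,\eta_jD^2g_j=\iint\varphi(x)D^2E(x-x')\,\eta_j(x')\eta_j(x)\,dx'dx+\int\varphi\,\eta_jD^2R_j.$$

The same identity holds for $g$, $\eta$ and $R$. To see this, mollify $\alpha D^2g=D^2E*\eta+D^2R$ and integrate against $\varphi\,\eta$. Dominated convergence applies to the double integral, since $|\rho_r*D^2E|\le c(1+|\Delta E|)$ on bounded sets and $\eta\in H^{-1}$ has finite energy $\iint|\Delta E(x-x')|\,d\eta\,d\eta$.

The measure $\eta$ has no atoms, so the diagonal is a null set for $\eta\otimes\eta$. The kernels (16) are bounded below and continuous away from the origin. For each of them, the double integral for $\eta$ is therefore at most the lower limit of those for $\eta_j$. In terms of the defect $H=D^2g\,\eta-T$, these two inequalities read

$$H\ge0,\qquad H\le\tfrac12(\operatorname{tr}H)\,\mathrm{Id}.$$

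Since $T\ge0$, we also have $H\le D^2g\,\eta$. So $H$ has a positive semidefinite density with respect to $\eta$, of rank at most one by Lemma 2.2. Its largest eigenvalue equals its trace and is at most half its trace. Thus $H=0$.

It follows that $\langle\eta_j,\zeta^2m_j\rangle\to\langle\eta,\zeta^2m\rangle$ for the whole sequence. Identity (18) also holds for the exact solution, so $\|\zeta\nabla m_j\|_{L_2}\to\|\zeta\nabla m\|_{L_2}$. Therefore $m_j\to m$ in $H^1_{\rm loc}$. Interior regularity gives the first assertion. The second follows from $\eta_j=\alpha\Delta m_j-f_j$ and the uniform convergence of $\eta_j$ near $\partial\Omega$. $\square$

By the implicit function theorem, $y(\cdot,\mu)$ is of class $C^1$ for $\mu>0$. The sensitivity $w_j=y_p(p_j,\mu_j)$ minimizes

$$I_j(v)=a(v,v)+Q_j(v)-2(h_j,v),\qquad Q_j(v)=\int V_jv^2\,dx,\qquad h_j=h(p_j),$$

over $Y$. In particular, $\|w_j\|_a^2+Q_j(w_j)\le\|h_j\|_{L_2}^2$.

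**Lemma 4.3.**

(a) *For each $v\in\mathcal R(A,A)$ there are $v_j\to v$ in $Y$ with $Q_j(v_j)\to Q(v)$.*

(b) *If $v_j\rightharpoonup v$ in $Y$ and $Q_j(v_j)$ is bounded, then $v\in D$ and $Q(v)\le\liminf Q_j(v_j)$.*

(c) *The solution $w^\circ$ of (13) satisfies*

$$\limsup_{j\to\infty}\Big(\|w_j-w^\circ\|_a^2-(h,w_j-w^\circ)\Big)\le0. \tag{20}$$

*Proof.* Let $v_j\rightharpoonup v$ in $Y$ with $v=0$ on $A_+$, and let $\xi\in C_c^\infty(\Omega)^d$. By (15) and Theorem 4.2,

$$\int V_jv_j\,\xi\cdot\nabla g_j\,dx=\int\eta_j\operatorname{div}(v_j\xi)\,dx\to\int\xi\cdot\nabla v\,d\eta. \tag{21}$$

Theorem 4.2 also shows that $\xi\cdot\nabla g_j\to\xi\cdot\nabla g$ in $Y$. Inserting this sequence in (21) gives

$$Q_j(\xi\cdot\nabla g_j)\to\int D^2g(\xi,\xi)\,d\eta. \tag{22}$$

(a) For $v=\xi\cdot\nabla g+z$ take $v_j=\xi\cdot\nabla g_j+z$. Since $V_j\to0$ uniformly on $\operatorname{supp}z$, we have $Q_j(z)\to0$. Now use (22) and (7).

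(b) By the Cauchy–Schwarz inequality and (17),

$$\int|v_j|\,\eta_j\le Q_j(v_j)^{1/2}\Big(\int g_j\eta_j\Big)^{1/2}\to0.$$

Hence $v=0$ on $A_+$. Pass to the limit in

$$Q_j(v_j)\ge2\int V_jv_j\,\xi\cdot\nabla g_j-Q_j(\xi\cdot\nabla g_j)$$

using (21) and (22), and apply (8).

(c) Take $v$ and $v_j$ as in (a). Since $I_j$ is quadratic with minimal value $-(h_j,w_j)$,

$$\|w_j-v_j\|_a^2\le I_j(v_j)-I_j(w_j)=I_j(v_j)+(h_j,w_j).$$

The $w_j$ are bounded, so $\limsup\big(\|w_j-v\|_a^2-(h,w_j)\big)\le I(v)$. By Lemma 3.1 we may let $v\to w^\circ$ in $D$. Finally, $I(w^\circ)=-(h,w^\circ)$. $\square$

We can now prove the main result. It does not use Assumption 3.6.

**Theorem 4.4.** *Under the standing assumptions of Section 2, for every $k\ge1$, every compact $P_0\subset P$ and every $q\in[1,\infty)$,*

$$\lim_{\mu\searrow0}\int_{P_0}\|u_p(p,\mu)-u_p(p,0)\|_{L_2}^q\,dp=0.$$

*The same holds for the state sensitivities in $H^2$ and for the multiplier sensitivities in $Y^*$. In particular, $u(\cdot,\mu)\to u(\cdot,0)$ strongly in $W^{1,q}_{\rm loc}(P;L_2)$.*

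*Proof.* Let $\mu_j\searrow0$ and $e_j(p)=y_p(p,\mu_j)-y_p(p,0)$. These functions are bounded in $Y$, uniformly in $j$ and locally uniformly in $p$. By (17), they are the derivatives of functions that tend to zero locally uniformly. Integration by parts in $p$ and density show that $e_j\rightharpoonup0$ in $L_2(P_0;Y)$. Thus

$$\int_{P_0}(h(p),e_j(p))\,dp\to0.$$

By Theorem 3.5, $y_p(p,0)=w^\circ$ for almost every $p$. For these parameters, (20) with $p_j=p$ gives

$$\limsup_{j\to\infty}\Big(\|e_j(p)\|_a^2-(h(p),e_j(p))\Big)\le0.$$

The expression in parentheses is uniformly bounded on $P_0$. Fatou's lemma therefore yields $\int_{P_0}\|e_j\|_a^2\,dp\to0$, and boundedness extends this to every finite $q$. The statements for the control and the multiplier follow from $u_p=-\Delta y_p$ and $\eta_p=a(y_p,\cdot)-(h,\cdot)$. The direction $\delta p$ was arbitrary. $\square$

Under Assumption 3.6 we can decide what happens at an individual parameter, even when the parameter varies together with $\mu$.

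**Theorem 4.5.** *Let Assumption 3.6 hold at $p$. The following statements are equivalent.*

(i) *The map $t\mapsto u(p+t\delta p,0)\in L_2$ has a two-sided derivative at $t=0$.*

(ii) *The sensitivities $u_p(p',\mu)$ have a limit in $L_2$ as $p'\to p$ and $\mu\searrow0$ jointly.*

*In this case the limit equals the derivative. Both statements hold if $A_+=A$.*

*Proof.* Assume (i), and let $w$ be the derivative of the state. By Theorem 3.7, $w$ minimizes $I$ over $C$. The same theorem for $-\delta p$ shows that $w$ minimizes $I$ over $-C$. Hence $w\in C\cap(-C)=L$, and $I'(w)$ vanishes on $C$.

The span of $C$ is dense in $D$. Indeed, $\mathcal R(A_+,A_+)$ is dense in $D$ by Lemma 3.1. Each of its elements can be written as $(\xi\cdot\nabla g+z+\chi)-\chi$, where $0\le\chi\in C_c^\infty(\Omega\setminus A_+)$ satisfies $\chi\ge|z|$ on $A$. Both terms lie in $C$. Consequently, $w$ minimizes $I$ over $D$, and $w=w^\circ$.

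Let $(p_j,\mu_j)\to(p,0)$, and suppose $w_j\rightharpoonup\bar w$ along a subsequence. Lemmas 4.3 and 3.1 give $\bar w\in D$ and

$$I(\bar w)\le\liminf I_j(w_j)\le\inf_{\mathcal R(A,A)}I=I(w).$$

So $\bar w=w$, and the whole sequence converges weakly. By (20) it converges strongly.

Conversely, assume (ii). In the identity

$$\frac{u(p+t\delta p,\mu)-u(p,\mu)}t=\int_0^1u_p(p+st\delta p,\mu)\,ds,$$

let first $\mu\searrow0$ and then $t\to0$. This proves (i).

Finally, if $A_+=A$, then $C$ is a linear space, and (i) follows from Theorem 3.7. $\square$

Table 1 collects the results.

| | standing assumptions only | Assumption 3.6 at $p$ |
|---|---|---|
| exact sensitivity | solves (13) for a.e. $p$ | exists one-sidedly at $p$ and minimizes $I$ over $C$ |
| $u_p(\cdot,\mu)\to u_p(\cdot,0)$ | in $L_q(P_0;L_2)$, $q<\infty$ | in $L_2$ at $p$, if the two-sided derivative exists |

*Table 1: Characterization and convergence of the sensitivities.*

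**Remark 4.6.** If Assumption 3.6 holds for almost every $p$, then Theorem 4.5 gives convergence for almost every $p$ as $\mu\searrow0$. Without it, Theorem 4.4 gives almost everywhere convergence along a subsequence of any sequence $\mu_j\searrow0$. We have not proved almost everywhere convergence of the whole family in that generality, and we do not obtain rates for the sensitivities.

## 5 An Example

Let $\Omega=B_2(0)\subset\mathbb R^3$, $\alpha=1$ and $\psi\equiv-1$. Write $r=|x|$, and let $\Sigma$ be the unit sphere. For $\beta,\gamma>0$ define, near $\Sigma$,

$$g=\frac1r\Big(\frac\beta2(r-1)^2+\frac\gamma{12}|r-1|^3\Big),\qquad
w=\frac1r\Big((r-1)+\frac\gamma{2\beta}\big((r-1)^+\big)^2\Big).$$

Extend both functions smoothly away from $\Sigma$, so that $g>0$ off $\Sigma$, and $g=1$ and $w=0$ near $\partial\Omega$. Put

$$y=g-1,\qquad\eta=\gamma\,\mathcal H^2|_\Sigma,\qquad h=\Delta^2w+w\ \text{ on }\Omega\setminus\Sigma,\qquad y_d(p)=y+\Delta^2y-\eta+ph.$$

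Radial functions satisfy $\Delta^2v=(rv)''''/r$, so $\Delta^2g=\eta$ near $\Sigma$. Thus $y_d(p)$ is bounded, and $(y,\eta)$ solves (3) at $p=0$.

Here $A=A_+=\Sigma$ and $\Delta g=\beta$ on $\Sigma$. Hence $Z$ is empty and Theorem 4.5 applies. On $D=L=\{v\in Y:v=0\text{ on }\Sigma\}$,

$$Q(v)=\frac\gamma\beta\int_\Sigma|\partial_rv|^2\,d\mathcal H^2.$$

The function $w$ vanishes on $\Sigma$ with $\partial_rw=1$, and $\Delta w$ jumps by $\gamma/\beta$ from the inside to the outside. Integration by parts on both sides of $\Sigma$ gives $I'(w)=0$ on $D$. Therefore

$$u_p(0,\mu)\to u_p(0,0)=-\Delta w\quad\text{in }L_2.$$

The curvature term cannot be omitted. Since $Q(w)>0$, the function $w$ does not solve the problem obtained by merely imposing $v=0$ on the active set. Imposing $\nabla v=0$ there as well also gives a wrong answer, since $\partial_rw=1$. Moreover, the convergence does not hold in $L_\infty$, because $u_p(0,\mu)$ is continuous and its limit has a jump. The same obstruction was noted for control constraints in [11].

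## A A Density Lemma

Let $F\subset\mathbb R^d$ be compact and nonempty, and write $d_F=\operatorname{dist}(\cdot,F)$. Let $\delta$ be a regularized distance [19, Chapter VI]. It is smooth off $F$, with $d_F/c\le\delta\le d_F/2$ and $|\nabla\delta|+\delta|D^2\delta|\le c$. For bounded $\theta$ put

$$\mathcal W\theta(x)=(\rho_{\delta(x)}*\theta)(x)\quad\text{for }x\notin F,\qquad\mathcal W\theta=0\quad\text{on }F.$$

**Lemma A.1.** *Let $G\in H^2(\mathbb R^d)^N$ vanish on $F$, and let $\theta\in L_\infty(\mathbb R^d)^N$. Suppose that $\Phi=\sum_i\theta_i\nabla G_i$ belongs to $H^1(\mathbb R^d)^d$. Then $z=\mathcal W\theta\cdot G$ belongs to $H^2(\mathbb R^d)$, and*

$$\|z\|_{H^2}\le c\big(\|\theta\|_{L_\infty}\|G\|_{H^2}+\|\Phi\|_{H^1}\big),\qquad\nabla z=\Phi\ \text{ q.e. on }F.$$

*Proof.* With the Hardy–Littlewood maximal operator $\mathcal M$, put

$$\Gamma=\|\theta\|_{L_\infty}\big(\mathcal M(|D^2G|^{7/4})\big)^{4/7}+\mathcal M(|\nabla\Phi|).$$

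By the maximal theorem, $\|\Gamma\|_{L_2}\le c(\|\theta\|_{L_\infty}\|G\|_{H^2}+\|\Phi\|_{H^1})$.

Choose a smooth nondecreasing function $\kappa$ with $\kappa=1$ on $[0,1]$ and $\kappa(t)=t$ for $t\ge2$. Then $r(x)=\epsilon\kappa(\delta(x)/\epsilon)$ is smooth and positive on $\mathbb R^d$. Uniformly in $\epsilon$, it satisfies $d_F\le cr$ and $|\nabla r|+r|D^2r|\le c$. Set

$$\theta^\epsilon(x)=(\rho_{r(x)}*\theta)(x),\qquad z^\epsilon=\theta^\epsilon\cdot G.$$

The kernel $\rho_{r(x)}(x-x')$ has integral one in $x'$. For $|\nu|=1,2$, its derivatives $\partial_x^\nu$ have integral zero and are bounded by $cr^{-d-|\nu|}$.

For almost all $x$ and $x'$,

$$\sum_i\theta_i(x')\nabla G_i(x)-\Phi(x)=\Phi(x')-\Phi(x)+\sum_i\theta_i(x')\big(\nabla G_i(x)-\nabla G_i(x')\big).$$

Recall that $(|\phi-\phi(x)|)_{B_r(x)}\le cr\mathcal M(|\nabla\phi|)(x)$ at Lebesgue points of $\phi\in H^1$. So the modulus of the right-hand side has mean at most $cr\Gamma(x)$ over $x'\in B_r(x)$. Integrating against the kernel and its derivatives gives

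$$\Big|\sum_i\theta_i^\epsilon\nabla G_i-\Phi\Big|\le cr\Gamma,\qquad\Big|\sum_i\partial^\nu\theta_i^\epsilon\,\nabla G_i\Big|\le cr^{1-|\nu|}\Gamma\quad(|\nu|=1,2). \tag{23}$$

Let $\bar x\in F$ be nearest to $x$. Since $G(\bar x)=0$, inequality (6) and the mean estimate just recalled yield

$$\|\theta\|_{L_\infty}\,|G(x)-DG(x)(x-\bar x)|\le cr^2\Gamma(x).$$

Together with (23) and $|\partial^\nu\theta^\epsilon|\le cr^{-|\nu|}\|\theta\|_{L_\infty}$, this gives $|\partial^\nu\theta^\epsilon\cdot G|\le cr^{2-|\nu|}\Gamma$ for $|\nu|=1,2$. By the product rule,

$$|z^\epsilon|\le\|\theta\|_{L_\infty}|G|,\qquad|\nabla z^\epsilon-\Phi|\le cr\Gamma,\qquad|D^2z^\epsilon|\le c\Gamma.$$

As $\epsilon\to0$, we have $z^\epsilon\to z$ pointwise, and hence weakly in $H^2$. This proves the norm estimate and shows that $|\nabla z-\Phi|\le c\,d_F\Gamma$ a.e. For $x\in F$ it follows that

$$(|\nabla z-\Phi|)_{B_s(x)}\le c\Big(s^{2-d}\int_{B_s(x)}\Gamma^2\Big)^{1/2}.$$

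By (C2) the right-hand side tends to zero as $s\to0$ for q.e. $x$, and (C1) completes the proof. $\square$

*Proof of Lemma 3.1.* The case $F=\emptyset$ is trivial. Write $\overline{\mathcal R}$ for the closure of $\mathcal R(F,F')$ in $D$. It is a weakly closed convex cone. Note that a bounded sequence in $D$ converges weakly if it converges pointwise.

Let $\chi\in C_c^\infty(\Omega)$ equal one near $A$. Since $(1-\chi)v\in\mathcal R(F,F')$, it suffices to treat compactly supported $v$, extended by zero to $\mathbb R^d$. In each step below, $v\in D$ has compact support, vanishes on $F$, and is nonnegative on $F'$.

**Step 1: truncating the gradient.** Let $0\le\phi_l\le|\nabla v|$ be a sequence that is bounded in $H^1$ and converges a.e. to $|\nabla v|$. Put $\theta_l=\phi_l/|\nabla v|$ where $\nabla v\ne0$. Elsewhere let $\theta_l$ be the indicator function of $\{d_F>1/l\}$. Then $0\le\theta_l\le1$ and $\theta_l\to1$ a.e. off $F$.

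The field $\Phi_l=\theta_l\nabla v$ is the projection of $\nabla v$ onto the ball of radius $\phi_l$. This projection is a Lipschitz function of $(\phi_l,\nabla v)$. So $\Phi_l$ is bounded in $H^1$, and the projection formula holds q.e.

By Lemma A.1, the functions $v_l=(\mathcal W\theta_l)v$ are bounded in $H^2$ and satisfy $\nabla v_l=\Phi_l$ q.e. on $F$. They vanish on $F$, are nonnegative on $F'$, and converge pointwise to $v$. Since $Q(v_l)\le Q(v)$, we conclude that $v_l\rightharpoonup v$ in $D$.

**Step 2: if $\nabla v=0$ q.e. on $F$, then $v\in\overline{\mathcal R}$.** This is a case of Hedberg's synthesis theorem [1, Chapter 9], and it follows quickly from Step 1. By (C4), there are $\varphi_l\in C_c^\infty(\mathbb R^d\setminus F)$ converging to $|\nabla v|$ in $H^1$ and a.e. Take $\phi_l=\min(\varphi_l^+,|\nabla v|)$. Then $\theta_l$ vanishes near $F$, and so does $v_l$. Hence $v_l\in\mathcal R(F,F')$.

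**Step 3: if $\nabla v=D^2g\,\xi$ q.e. on $F$ for some $\xi\in(H^1\cap L_\infty)^d$ with compact support in $\Omega$, then $v\in\overline{\mathcal R}$.** For large $l$ set

$$\xi_l=\rho_{1/l}*\xi,\qquad v_l=v+\mathcal W(\xi_l-\xi)\cdot\nabla(\chi g).$$

By Lemmas 2.1 and 2.2, $D^2(\chi g)\in H^1\cap L_\infty$, so $D^2(\chi g)(\xi_l-\xi)$ is bounded in $H^1$. Lemma A.1 shows that $v_l$ is bounded in $H^2$ and that $\nabla v_l=D^2g\,\xi_l$ q.e. on $F$. In particular, $Q(v_l)$ is bounded.

Moreover, $v_l=v$ on $A$ and $v_l\to v$ pointwise. Thus $v_l\rightharpoonup v$ in $D$. Step 2 applies to $v_l-\xi_l\cdot\nabla g$, and therefore $v_l\in\overline{\mathcal R}$.

**Step 4: clamped $v$.** Choose open sets $O_l$ with the following properties.

- The restrictions of $\nabla v$ and $m$ to $F\setminus O_l$ are continuous.
- At each point of $F\setminus O_l$, $\nabla v\ne0$ implies $m>0$.
- There is $0\le e_l\in H^1(\mathbb R^d)$ with $e_l\ge1$ q.e. on $O_l$ and $\|e_l\|_{H^1}\le l^{-2}$.

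This is possible by quasi-continuity and because $v$ is clamped. Apply Step 1 to an a.e. convergent subsequence of

$$\phi_l=\big(\min(|\nabla v|,l)-1/l-l\,e_l\big)^+.$$

Up to capacity zero, $F\cap\{\Phi_l\ne0\}$ lies in the compact set $\{x\in F\setminus O_l:|\nabla v(x)|\ge1/l\}$. On this set, $m\ge\epsilon_l$ for some $\epsilon_l>0$. The field

$$\xi^l=\Phi_l/\max(m,\epsilon_l)$$

belongs to $H^1\cap L_\infty$ and has compact support in $\Omega$. By Lemma 2.2(b), $D^2g\,\xi^l=\Phi_l=\nabla v_l$ q.e. on $F$. Step 3 gives $v_l\in\overline{\mathcal R}$, and hence $v\in\overline{\mathcal R}$.

Finally, $\mathcal R(A,A)\subset L$ because $D^2g=0$ q.e. on $Z$. $\square$

## B A Sard-Type Lemma

The following is an elementary instance of the endpoint case of Sard's theorem, compare [3].

**Lemma B.1.** *Let $U\subset\mathbb R^d$ be bounded, $d\le3$. If $t:U\to\mathbb R$ satisfies $|t(x)-t(x')|\le c|x-x'|^3$ for all $x,x'\in U$, then $t(U)$ is a null set.*

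*Proof.* We may assume $d=3$ and, after extending $t$ by continuity, that $U$ is compact. Fix an integer $N$. Consider the cubes of a grid of width $r\le1$ that meet $U$, and divide each into $N^3$ equal subcubes. Call a cube *full* if all its subcubes meet $U$.

Two points of $U$ in a full cube are joined by a chain of at most $cN$ points of $U$ with steps of length at most $cr/N$. So $t$ oscillates by at most $cr^3/N^2$ on such a cube. There are at most $cr^{-3}$ full cubes.

Each remaining cube has a subcube inside $U_r=\{0<\operatorname{dist}(\cdot,U)\le2r\}$. There are at most $N^3r^{-3}|U_r|$ of these cubes, and $t$ oscillates by at most $cr^3$ on each. Therefore

$$|t(U)|\le cN^{-2}+cN^3|U_r|.$$

Since $U$ is compact, $|U_r|\to0$ as $r\to0$. Letting then $N\to\infty$ proves the lemma. $\square$
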